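\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,{\rm d}}

\title{Freezing Limits for Beta-Cauchy Ensembles\\ with Arbitrary Starting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cauchy--Bessel processes are subordinated Bessel processes on Weyl chambers. For the classical root systems and fixed starting points, Voit obtained their weak limits for large multiplicities. We prove a limit theorem in total variation for every fixed reduced root system, where all multiplicities tend to infinity and the starting point may vary with them. It uses tubular coordinates around the frozen trajectory, comes with an error bound, and holds if and only if the initial drift tends to infinity. For proportional multiplicities we determine all starting points for which Voit's linear normalization retains its limit. We also decide when an affine normalization can have an absolutely continuous limit. For $A_{N-1}$, $N\ge3$, with multiplicity $k$ and starting point $k^ay$, where $y$ is centered and generic, this is possible if and only if $a\le1/3$ or $a\ge2/3$. The case $a=1/2$ of these results answers a question of Voit.
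\end{abstract}

\noindent\emph{2020 Mathematics Subject Classification:} 60F05; 60F17; 60B20; 82C22; 20F55

\section{Introduction}

A Brownian motion observed at an independent inverse Gaussian time $T$ is Cauchy distributed. If one takes instead a Bessel process $(X_s)_{s\ge0}$ with multiplicity $k$ on a Weyl chamber $C_N\subset\R^N$, then $Y=X_T$ has one of the Cauchy--Bessel distributions of R\"osler and Voit \cite{RV}. For $X_0=0$ and a suitable scale of $T$, its density is proportional to
\begin{equation}\label{cauchy}
\big(1+\|y\|^2\big)^{-\gamma_k-(N+1)/2}\prod_{\alpha\in R_+}\ip{\alpha}{y}^{2k_\alpha},\qquad \gamma_k:=\sum_{\alpha\in R_+}k_\alpha,
\end{equation}
where $R_+$ is the set of positive roots. These are the $\beta$-Cauchy ensembles.

Voit \cite[Theorems 3.8, 4.4 and 5.3]{V2} found their freezing limits for the types A, B and~D. Let $k=\beta k^0$ with $\beta\to\infty$, and contract one distinguished direction by the factor $\beta^{-1/2}$. Then the ensembles converge weakly to a mixture $\mu$ of degenerate normal distributions, which has a density on a half space. In \cite[Remark~4.5]{V2} he explained how to include fixed starting points and proposed to study other subordinators. He also asked whether the central limit theorems of Voit and Woerner \cite{VW1}, in which $X_0=\sqrt\beta\,y$, have a counterpart for Cauchy--Bessel processes.

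We treat every fixed reduced root system and all starting points $x\in C_N$. The variable $Y$ stays near the trajectory $(\varphi_s)_{s\ge0}$ of the noiseless dynamics with $\varphi_0=x$, and this trajectory is in general curved. We write $Y=\varphi_{\tau(Y)}+\xi(Y)$, where $\varphi_{\tau(Y)}$ is the nearest point of the curve. Our main result, Theorem~\ref{main}, gives for $\min k\ge2$ and the Cauchy--Bessel process at time $t$
\begin{equation}\label{introbound}
\dtv\big((\tau(Y),\xi(Y)),(T,P_TZ_T)\big)\le C\left(\frac1{\sqrt{\min k}}+\frac1{t\lambda}\right).
\end{equation}
Here $P_sZ_s$ is an explicit Gaussian vector normal to the curve, $\lambda\in\,]0,\infty]$ is the length of the drift at $x$, and $C$ depends only on the root system. For fixed $t$ and $\min k\to\infty$, the left-hand side tends to $0$ if and only if $\lambda\to\infty$. For $x=0$ we obtain the theorems of \cite{V2} in total variation with the rate $\beta^{-1/2}$, which is optimal for $A_{N-1}$, $N\ge4$. For $x=\sqrt\beta\,y$ we obtain a positive answer to Voit's question, also for $y$ on the boundary and also in functional form (Theorem~\ref{functional}).

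Two further results show when the curved coordinates are needed. Theorem~\ref{linear} gives, for $k=\beta k^0$, a necessary and sufficient condition on the starting points for the normalization of \cite{V2} to lead to $\mu$. The critical size of $x$ is $\beta^{1/3}$ for centered points of type $A_{N-1}$, $N\ge3$, and $\beta^{3/8}$ for $B_N$, $N\ge2$. Theorem~\ref{affine} determines, for $\min k\to\infty$, the dimension of every weak limit of affine images of $Y$ which is not carried by a hyperplane. For $x=\beta^ay$ with generic $y$ in the two cases just named, all such limits are singular precisely when $1/3<a<2/3$ and $3/8<a<2/3$ respectively. Thus no affine normalization produces a limit density in the generic situation of Voit's question. Apart from the rates, all these results hold for every independent time $T$ with a density, and so for all stable subordinators of index less than $1$.

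Much more is known without subordination. Freezing limits for fixed starting points are found in \cite{AV,DE,V1} and, for general root systems, in \cite{AM}. The Gaussian process $Z$ appears in \cite{VW1} for the types A, B, D and interior points $y$. The frozen trajectories of these types are computed through symmetric polynomials in \cite{VW2}; see \cite{NTW} for their relation to finite free convolutions. We combine the linearization of \cite{VW1} with estimates for the trajectories which are uniform in $k$ and $x$. An integration by parts then shows that the random time absorbs the fluctuation along the curve.

The estimates for the trajectories are derived in Section~\ref{s2}, and \eqref{introbound} is proved in Section~\ref{s3}. Sections~\ref{s4} and~\ref{s5} deal with the linear normalization of \cite{V2} and with general affine normalizations. We do not consider growing $N$ or regimes in which some multiplicities stay bounded. For the Hua--Pickrell measures, which form another family of Cauchy type, a freezing limit was obtained by Auer and Voit \cite{AuV}.

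\section{Cauchy--Bessel processes and their frozen trajectories}\label{s2}

Let $R\subset\R^N$ be a nonempty reduced root system with roots of length $1$. It need not be crystallographic or irreducible, and it need not span $\R^N$. Let $W$ be the group generated by the reflections $\sigma_\alpha$, let $C_N$ be the closed chamber belonging to $R_+$, and put $n:=|R_+|$. A multiplicity is a $W$-invariant function $k\colon R\to\,]0,\infty[$, and $\kappa:=\min k$. The letters $c,C$ denote positive constants which depend only on $R\subset\R^N$. We write $\dtv$ for the total variation distance of distributions, and $G$ for a standard normal vector in $\R^N$ independent of everything else.

In the interior of $C_N$ consider the concave function $V(y):=\sum_{\alpha\in R_+}k_\alpha\ln\ip\alpha y$ and
\[
b(y):=\nabla V(y)=\sum_{\alpha\in R_+}\frac{k_\alpha\,\alpha}{\ip\alpha y},\qquad
H(y):=-\nabla^2V(y)=\sum_{\alpha\in R_+}\frac{k_\alpha\,\alpha\alpha^{\rm T}}{\ip\alpha y^2}.
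\]
The Bessel process with start in $x\in C_N$ is the unique strong solution of
\[
X_s=x+B_s+\int_0^sb(X_u)\dd u,
\]
where $B$ is a Brownian motion. For $\kappa\ge1/2$ it lies almost surely in the interior of $C_N$ at all positive times; see \cite{CGY,De}. We assume $\kappa\ge2$ whenever $X$ occurs.

Throughout, $T$ is independent of $B$ and has a density $g$ on $]0,\infty[$ which does not depend on $k$ or $x$. We put $Y:=X_T$. The Cauchy--Bessel process at time $t>0$ corresponds to
\[
g_t(s):=\frac t{\sqrt{4\pi}}\,s^{-3/2}\exp\big({-}t^2/(4s)\big),
\]
and \eqref{cauchy} is the case $x=0$, $t=\sqrt2$; see \cite[Section~2]{V2}.

The frozen trajectory is the solution of $\dot\varphi_s=b(\varphi_s)$, $\varphi_0=x$. By the theory of gradient flows of convex functions \cite[Chapter~III]{Br}, for each $x\in C_N$ there is exactly one solution which is continuous on $[0,\infty[$ and lies in the interior of $C_N$ for $s>0$. We set
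\[
v_s:=\dot\varphi_s,\qquad H_s:=H(\varphi_s),\qquad \varepsilon(s):=\frac1{\sqrt s\,\|v_s\|},\qquad
\lambda:=\Bigg(\sum_{\alpha\in R_+}\frac{k_\alpha^2}{\ip\alpha x^2}\Bigg)^{1/2},
\]
with $\lambda=\infty$ for $x\in\partial C_N$. Note that $\dot v_s=-H_sv_s$. Let $P_s$ be the orthogonal projection onto $v_s^\perp$.

We need an identity of Dunkl \cite{Du}: for any two multiplicities $k,k'$,
\begin{equation}\label{dunkl}
\sum_{\alpha,\alpha'\in R_+,\ \alpha\ne\alpha'}\frac{k_\alpha k'_{\alpha'}\ip\alpha{\alpha'}}{\ip\alpha y\ip{\alpha'}y}=0.
\end{equation}
Indeed, the product of this sum with $\Pi(y):=\prod_{\alpha\in R_+}\ip\alpha y$ is an alternating polynomial of degree less than $n$, and so it vanishes. In particular,
\begin{equation}\label{speed}
\|b(y)\|^2=\sum_{\alpha\in R_+}\frac{k_\alpha^2}{\ip\alpha y^2}\ge\kappa\tr H(y),\qquad \lambda=\lim_{s\to0}\|v_s\|.
\end{equation}

The constants in the next two lemmas depend neither on $k$ nor on $x$.

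\begin{Lemma}\label{flow}
Let $L:=n^2$. For all multiplicities $k$, all $x\in C_N$ and all $s>0$:
\begin{enumerate}\itemsep=0pt
\item[$(1)$] If $p$ is a $W$-invariant polynomial, then $p(\varphi_s)$ is a polynomial in $s$ of degree at most $(\deg p)/2$. Moreover, $\|\varphi_s\|^2=\|x\|^2+2\gamma_ks$.
\item[$(2)$] $\tr H_s\le L/s$. In particular, $\ip\alpha{\varphi_s}\ge\sqrt{\kappa s/L}$ for $\alpha\in R_+$.
\item[$(3)$] $\|v_s\|$ is nonincreasing, and $\varepsilon(s)\le\sqrt{2/\kappa}+1/(\lambda\sqrt s)$.
\item[$(4)$] $\|\dot H_s\|\le C/s^2$, and $\varphi$ extends holomorphically to a sector $\Omega:=\{\zeta\in\mathbb C\setminus\{0\}\colon|\arg\zeta|<c\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) If $p$ is invariant, then $\ip\alpha{\nabla p}$ is odd under $\sigma_\alpha$ and hence divisible by $\ip\alpha y$. So the derivation $D:=\ip b\nabla$ maps invariant polynomials to invariant polynomials and lowers the degree by at least $2$. Now use $\frac{\rm d}{{\rm d}s}p(\varphi_s)=(Dp)(\varphi_s)$ and $\ip{b(y)}y=\gamma_k$.

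(2) By (1), $f(s):=\Pi(\varphi_s)^2$ is a polynomial of degree at most $n$. By \eqref{dunkl} with $k'=1$ we have $f'(s)/f(s)=2\tr H_s$. Thus $f$ is nonnegative and increasing, and $|f-f(s)/2|\le f(s)/2$ on $[0,s]$. Markov's inequality for polynomials on this interval gives $f'(s)\le n^2f(s)/s$.

(3) By \eqref{speed}, the derivative of $\|v_s\|^{-2}$ is $2\ip{v_s}{H_sv_s}/\|v_s\|^4\in[0,2/\kappa]$. Hence $\|v_s\|^{-2}\le\lambda^{-2}+2s/\kappa$.

(4) The terms of the sum defining $b$ do not change if a root is replaced by its negative. We may therefore substitute $\sigma_\alpha\alpha'$ for the summation variable $\alpha'$. Averaging the two sums, we get
\[
\ip\alpha{b(y)}=-\ip\alpha y\sum_{\alpha'\in R_+}\frac{k_{\alpha'}\ip\alpha{\alpha'}^2}{\ip{\alpha'}y\ip{\sigma_\alpha\alpha'}y},\qquad\alpha\in R.
\]
The functions $q_\alpha(s):=\sqrt{k_\alpha}/\ip\alpha{\varphi_s}$, $\alpha\in R$, thus solve the cubic system
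\[
\dot q_\alpha=q_\alpha\sum_{\alpha'\in R_+}\ip\alpha{\alpha'}^2q_{\alpha'}q_{\sigma_\alpha\alpha'},
\]
in which $k$ and $x$ do not occur. By (2), $|q_\alpha(s)|\le\sqrt{L/s}$. On the complex polydisc $|q_\alpha|\le2\sqrt{L/s}$ the right-hand side is bounded by $Cs^{-3/2}$. As $H_s=\sum_{\alpha\in R_+}q_\alpha^2\alpha\alpha^{\rm T}$, this bounds $\dot H_s$. By Cauchy's existence theorem, the $q_\alpha$ extend to each disc $|\zeta-s|<cs$, where we take $c<1$. These extensions agree on overlaps, and the union of the discs is a sector. Finally, $v=\sum_{\alpha\in R_+}\sqrt{k_\alpha}\,q_\alpha\alpha$, so $v$ and $\varphi$ extend as well.
\end{proof}

The monotonicity in the following lemma is the known self-contraction of convex gradient flows \cite{DLS}. The second inequality in \eqref{reach} has the form of Federer's criterion for positive reach \cite{Fe}.

\begin{Lemma}\label{geometry}
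For $s>0$, the function $u\mapsto\|\varphi_u-\varphi_s\|$ is nonincreasing on $[0,s]$. For all $u\ge0$,
\begin{equation}\label{reach}
\|\varphi_u-\varphi_s\|\ge c\|v_s\|\min(|u-s|,s),\qquad
\|P_s(\varphi_u-\varphi_s)\|\le C\,\frac{\|\varphi_u-\varphi_s\|^2}{s\|v_s\|}.
\end{equation}
\end{Lemma}

\begin{proof}
For $0<s_1<s_2$, the concavity of $V$ gives
\begin{equation}\label{concave}
\ip{v_{s_1}}{\varphi_{s_2}-\varphi_{s_1}}\ge V(\varphi_{s_2})-V(\varphi_{s_1})=\int_{s_1}^{s_2}\|v_u\|^2\dd u.
\end{equation}
This implies the monotonicity. From $\dot v=-Hv$ and Lemma~\ref{flow}(2) we obtain $\|v_u-v_s\|\le C\|v_s\||u-s|/s$ for $s/2\le u\le2s$. Hence there is $\delta\in\,]0,1/2[$, depending only on $R$, such that for $|u-s|\le\delta s$,
\[
\|v_u-v_s\|\le\tfrac12\|v_s\|,\quad\ \|\varphi_u-\varphi_s\|\ge\tfrac12\|v_s\||u-s|,\quad\ \|P_s(\varphi_u-\varphi_s)\|\le C\|v_s\|(u-s)^2/s.
\]
This proves \eqref{reach} in that range. For the other $u$, both inequalities follow from $\|\varphi_u-\varphi_s\|\ge cs\|v_s\|$. This bound holds for $u<(1-\delta)s$ by monotonicity. For $u>(1+\delta)s$, \eqref{concave} gives $\|v_s\|\|\varphi_u-\varphi_s\|\ge\delta s\|v_s\|^2/4$.
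\end{proof}

\section{Limit theorems for arbitrary root systems and starting points}\label{s3}

We first describe the Gaussian part of the limit. For $0<u\le s$ define the matrices $U(s,u)$ by $\partial_sU(s,u)=-H_sU(s,u)$ and $U(u,u)=\Id$. Lemma~\ref{flow}(2) gives $(u/s)^L\|w\|\le\|U(s,u)w\|\le\|w\|$. Put
\[
Z_s:=\int_0^sU(s,u)\dd B_u,\qquad\Sigma_s:=\int_0^sU(s,u)U(s,u)^{\rm T}\dd u.
\]
Then $Z_s$ is ${\mathcal N}(0,\Sigma_s)$-distributed, and
\begin{equation}\label{sigma}
\frac s{2L+1}\,\Id\le\Sigma_s\le s\,\Id,\qquad\dot\Sigma_s=\Id-H_s\Sigma_s-\Sigma_sH_s.
\end{equation}
Since $\E\|H_uZ_u\|\le Cu^{-1/2}$, we also have $Z_s=B_s-\int_0^sH_uZ_u\dd u$.

We need the linearization of \cite{VW1} in a uniform version. To pass from pathwise closeness to total variation we use a coupling by change of measure, an idea taken from \cite{ATW}.

\begin{Lemma}\label{gauss}
Let $\Delta_s:=X_s-\varphi_s$. For all $k$ with $\kappa\ge2$, all $x\in C_N$ and all $s,\delta>0$,
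\begin{gather}
\E\sup_{u\le s}\big(\|\Delta_u\|^4+\|Z_u\|^4\big)\le Cs^2,\label{moment}\\
\Pp\Big(\sup_{u\le s}\|\Delta_u-Z_u\|>\delta\sqrt s\Big)\le C\big(1+\delta^{-2}\big)/\kappa,\label{path}\\
\dtv(X_s,\varphi_s+Z_s)\le C\kappa^{-1/2}.\label{tvfixed}
\end{gather}
\end{Lemma}

\begin{proof}
By Brownian scaling, which only changes $x$, we may take $s=1$. As $V$ is concave, $\ip{\Delta_u}{b(X_u)-b(\varphi_u)}\le0$. It\^o's formula thus gives $\|\Delta_u\|^2\le Nu+2\int_0^u\ip\Delta{{\rm d}B}$. Localization yields $\E\|\Delta_u\|^2\le Nu$, and then Doob's inequality yields \eqref{moment} for $\Delta$. The same argument applies to $Z$.

Let $s_0:=1/\kappa\le1/2$ and $\vartheta:=\inf\big\{u\ge s_0\colon\|\Delta_u\|\ge\frac12\sqrt{\kappa u/L}\big\}$. We apply \eqref{moment} on each interval $[2^js_0,2^{j+1}s_0]$ which meets $[s_0,1]$ and find
\begin{equation}\label{stop}
\Pp(\vartheta\le1)\le C\kappa^{-2}\ln\kappa\le C/\kappa.
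\end{equation}
Consider the stopped remainder
\[
\rho_u:={\bf1}_{\{s_0\le u<\vartheta\}}\big(b(X_u)-b(\varphi_u)+H_u\Delta_u\big)
={\bf1}_{\{s_0\le u<\vartheta\}}\sum_{\alpha\in R_+}\frac{k_\alpha\ip\alpha{\Delta_u}^2}{\ip\alpha{\varphi_u}^2\ip\alpha{X_u}}\,\alpha.
\]
For $s_0\le u<\vartheta$, Lemma~\ref{flow}(2) gives $\ip\alpha{X_u}\ge\frac12\sqrt{\kappa u/L}$, and hence $\|\rho_u\|\le C\|\Delta_u\|^2u^{-3/2}\kappa^{-1/2}$. So $\rho$ is bounded by a deterministic constant, and $\E\|\rho_u\|^2\le C/(\kappa u)$. By variation of constants, on $\{\vartheta>1\}$ we have $\Delta_u-Z_u=E_u$ for $s_0\le u\le1$, where
\[
E_u:=U(u,s_0)(\Delta_{s_0}-Z_{s_0})+\int_{s_0}^uU(u,u')\rho_{u'}\dd u'.
\]
As $\|U\|\le1$, Minkowski's inequality shows that $\E\sup_{s_0\le u\le1}\|E_u\|^2\le C/\kappa$. With \eqref{stop}, and \eqref{moment} on $[0,s_0]$, this proves \eqref{path}.

Now define the adapted process $h_u:={\bf1}_{]1/2,1]}(u)\big(\rho_u+2U(u,1/2)E_{1/2}\big)$. It satisfies
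\[
Z_1+E_1=\int_0^1U(1,u)({\rm d}B_u+h_u\dd u),\qquad\E\int_0^1\|h_u\|^2\dd u\le C/\kappa.
\]
Conditionally on the past up to time $1/2$, the process $h$ is bounded. Therefore
\[
{\rm d}\mathbb Q:=\exp\Big({-}\int_0^1\ip{h_u}{{\rm d}B_u}-\frac12\int_0^1\|h_u\|^2\dd u\Big)\dd\Pp
\]
defines a probability measure. By Girsanov's theorem, $Z_1+E_1$ has the distribution ${\mathcal N}(0,\Sigma_1)$ under $\mathbb Q$. The relative entropy of $\Pp$ with respect to $\mathbb Q$ is $\frac12\E\int_0^1\|h_u\|^2\dd u\le C/\kappa$. Pinsker's inequality and \eqref{stop} now give \eqref{tvfixed}.
\end{proof}

Thus $Y$ lies at a distance of order $1$ from the point $\varphi_T$, whose position on the curve is random. The system with three particles shows why the shape of the curve matters.

\begin{Example}
For $R=A_2$, identify the plane $y_1+y_2+y_3=0$ with $\mathbb C$ so that the chamber becomes $|\arg w|\le\pi/6$. Then $V(w)=k\ln\operatorname{Re}(w^3)$ up to a constant, and the trajectories are level curves of $\operatorname{Im}(w^3)=(\operatorname{Im}w)\big(3|w|^2-4(\operatorname{Im}w)^2\big)$. Hence the distance of $\varphi_s$ from the real axis equals
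\[
\frac{|\operatorname{Im}(x^3)|}{|x|^2+6ks}
\]
up to a factor in $[1/3,1/2]$. For generic $x$, the bending becomes as large as the noise when $|x|$ has order $k^{1/3}$. It has order $\sqrt k$ when $|x|$ has order $\sqrt k$.
\end{Example}

This suggests the following coordinates. For $y\in\R^N$ let $\tau(y)$ be the smallest minimizer of $s\mapsto\|y-\varphi_s\|$ on $[0,\infty[$, and put
\[
\xi(y):=y-\varphi_{\tau(y)}.
\]
The minimizer exists because $\|\varphi_s\|\to\infty$. The function $\tau$ is lower semicontinuous, so $(\tau,\xi)$ is an injective Borel map.

\begin{Theorem}\label{main}
For a multiplicity $k$ with $\kappa\ge2$ and $x\in C_N$ put
\[
\delta(k,x):=\dtv\big((\tau(Y),\xi(Y)),(T,P_TZ_T)\big).
\]
\begin{enumerate}\itemsep=0pt
\item[$(1)$] If the density $g$ of $T$ is continuously differentiable, then
\begin{equation}\label{mainbound}
\delta(k,x)\le C\int_0^\infty\min\left(1,\frac1{\sqrt\kappa}+\frac1{\lambda\sqrt s}\right)\big(g(s)+s|g'(s)|\big)\dd s.
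\end{equation}
In particular, for the Cauchy--Bessel process at any time $t>0$,
\begin{equation}\label{cauchybound}
\delta(k,x)\le C\left(\frac1{\sqrt\kappa}+\frac1{t\lambda}\right)\le C\left(\frac1{\sqrt\kappa}+\frac{\|x\|}{t\gamma_k}\right).
\end{equation}
\item[$(2)$] Let $g$ be any density. Along any sequence of pairs $(k,x)$ with $\kappa\to\infty$, we have $\delta(k,x)\to0$ if and only if $\lambda\to\infty$.
\end{enumerate}
\end{Theorem}

The proof has three parts. We first remove the tangential component of $Z_T$, then pass to the coordinates $(\tau,\xi)$, and finally prove that the condition on $\lambda$ is necessary.

\begin{proof}[First part of the proof of Theorem~\ref{main}]
For $g\in C^1$ we show that
\begin{equation}\label{absorb}
\dtv(\varphi_T+Z_T,\varphi_T+P_TZ_T)\le C\mathcal I,\qquad
\mathcal I:=\int_0^\infty\min(1,\varepsilon(s))\big(g(s)+s|g'(s)|\big)\dd s.
\end{equation}
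Let $\partial:=s\,\partial_s$ be the derivative with respect to $\ln s$. Call a function of $s$ \emph{tame} if it and its first two $\partial$-derivatives are bounded by $C$. By Lemma~\ref{flow}, $sH_s$ and $\partial(sH_s)$ are bounded. The unit tangent $\omega_s:=v_s/\|v_s\|$ satisfies $\partial\omega_s=-P_s(sH_s)\omega_s$, so it is tame. By \eqref{sigma}, $\Sigma_s/s$ is tame. Moreover, $|\partial\varepsilon|\le C\varepsilon$.

Choose an orthogonal matrix $O_1$ with first column $\omega_1$, and solve $\partial O=\big((\partial\omega)\omega^{\rm T}-\omega(\partial\omega)^{\rm T}\big)O$. Then $O_s$ is orthogonal and tame, and $O_se_1=\omega_s$. Let $A_s$ be the upper triangular matrix with positive diagonal and $A_sA_s^{\rm T}=O_s^{\rm T}\Sigma_sO_s/s$. This factorization is smooth on the positive definite matrices. So, by \eqref{sigma}, $A_s$ is tame and has a bounded inverse. For $\theta\in[0,1]$ and $w\in\R^N$ put
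\[
J_\theta:=\operatorname{diag}(\theta,1,\dots,1),\qquad F_\theta(s,w):=\varphi_s+\sqrt s\,O_sJ_\theta A_sw.
\]
The two variables in \eqref{absorb} have the distributions of $F_1(T,G)$ and $F_0(T,G)$.

We now express $\partial_\theta F_\theta$ through derivatives in $s$ and $w$. Let $K$ be the matrix $J_\theta A_s$ with its $(1,1)$-entry replaced by $1$. It is upper triangular with $Ke_1=e_1$, and $K^{-1}$ is tame uniformly in $\theta$. Put
\[
h:=K^{-1}s^{-1/2}O_s^{\rm T}\,\partial\big(\sqrt s\,O_sJ_\theta A_s\big)w.
\]
This vector is linear in $w$, and $\|h\|+\|\partial h\|\le C_1\|w\|$ with some $C_1\ge1$ depending only on $R$. We have
\[
\partial F_\theta=\sqrt s\,O_sK\big(\varepsilon^{-1}e_1+h\big),\qquad
\partial_{w_j}F_\theta=\sqrt s\,O_sKe_j\quad(j\ge2),\qquad
\partial_\theta F_\theta=\sqrt s\,(A_sw)_1O_se_1.
\]
Hence, wherever $1+\varepsilon h_1\ne0$,
\[
\partial_\theta F_\theta=\mathcal X_\theta F_\theta\qquad\text{with}\qquad
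\mathcal X_\theta:=\frac{\varepsilon\,(A_sw)_1}{1+\varepsilon h_1}\Big(\partial-\sum_{j\ge2}h_j\partial_{w_j}\Big).
\]
Let $[w]:=(1+\|w\|^2)^{1/2}$. Fix a smooth $\chi_0\colon[0,\infty[\,\to[0,1]$ which is $1$ on $[0,1/2]$ and $0$ on $[1,\infty[$, and put $\chi:=\chi_0(2C_1\varepsilon(s)[w])$. On the support of $\chi$ we have $\varepsilon\le1/2$ and $\varepsilon|h_1|\le1/2$, and the first derivatives of $\chi$ and $(1+\varepsilon h_1)^{-1}$ in the coordinates $(\ln s,w)$ are bounded. The coefficients of $\chi\mathcal X_\theta$ and their first derivatives are therefore bounded by $C\min(1,\varepsilon)[w]^2$.

In these coordinates $(T,G)$ has the density $\varrho=sg(s)(2\pi)^{-N/2}{\rm e}^{-\|w\|^2/2}$. Thus
\[
|\operatorname{div}(\varrho\chi\mathcal X_\theta)|\le C\min(1,\varepsilon)\,s\big(g+s|g'|\big)[w]^3{\rm e}^{-\|w\|^2/2}.
\]
Let $f\in C_c^1(\R^N)$ with $|f|\le1$. If $g$ has compact support in $]0,\infty[$, integration by parts gives
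\[
\left|\int\varrho\chi\,\big(f(F_1)-f(F_0)\big)\right|
=\left|\int_0^1\!\!\int f(F_\theta)\operatorname{div}(\varrho\chi\mathcal X_\theta)\dd\theta\right|\le C\mathcal I.
\]
This step does not use $\int g=1$. For general $g$ we apply it to $g(s)\chi_0(|\ln s|/j)$ and let $j\to\infty$, so the outer inequality remains true. Finally, Markov's inequality yields $\E(1-\chi(T,G))\le C\,\E\min(1,\varepsilon(T))\le C\mathcal I$. The supremum over $f$ gives \eqref{absorb}.
\end{proof}

\begin{proof}[Second part of the proof of Theorem~\ref{main}]
Let $\eta\perp v_s$ with $\|\eta\|\le cs\|v_s\|=c\sqrt s/\varepsilon(s)$. If $c$ is small enough, \eqref{reach} shows that for all $u\ne s$,
\[
\|\varphi_s+\eta-\varphi_u\|^2=\|\eta\|^2+\|\varphi_u-\varphi_s\|^2-2\ip\eta{P_s(\varphi_u-\varphi_s)}>\|\eta\|^2.
\]
Hence $(\tau,\xi)(\varphi_s+\eta)=(s,\eta)$. Since $\E\|Z_s\|\le\sqrt{Ns}$, the map $(\tau,\xi)$ sends $\varphi_T+P_TZ_T$ to $(T,P_TZ_T)$ outside an event of probability at most $C\mathcal I$. Integrating \eqref{tvfixed} against $g$ and using \eqref{absorb}, we obtain $\delta(k,x)\le C\kappa^{-1/2}+C\mathcal I$. With Lemma~\ref{flow}(3) this proves \eqref{mainbound}.

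For $g=g_t$ we have $s|g'(s)|\le(3/2+t^2/(4s))g(s)$. The distribution of $T/t^2$ does not depend on $t$ and has all negative moments. This gives the first inequality in \eqref{cauchybound}. The second follows from $\ip{b(x)}x=\gamma_k$ for interior $x$, and is trivial on the boundary.

If $g$ is replaced by another density $\tilde g$, then $\delta(k,x)$ changes by at most $\|g-\tilde g\|_{L^1}$. Approximation by smooth densities with compact support thus proves the sufficiency in (2).
\end{proof}

\begin{proof}[Third part of the proof of Theorem~\ref{main}]
Suppose that $\lambda\le M<\infty$ along a subsequence. Then $x$ is an interior point, $\|v_s\|\le\|v_0\|=\lambda$, and $\|H_s\|\le M\lambda/\kappa$ by \eqref{speed}. With the arc length $l(s):=\int_0^s\|v_u\|\dd u$ we get $\|v_s-v_0\|\le M\lambda\,l(s)/\kappa$. For large $\kappa$ it follows that $\|v_s-v_0\|\le\lambda/10$ whenever $l(s)\le4$.

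Let $\mathcal K$ be the ball of radius $1/2$ around $x-v_0/\lambda$, and let $y\in\mathcal K$. Then $\|y-x\|\le3/2$ and $\ip{y-x}{v_0}\le-\lambda/2$. If $0<l(s)\le4$, then $\ip{y-x}{v_u}<0$ for $u\le s$, and so $\|y-\varphi_s\|>\|y-x\|$. If $l(s)>4$, then \eqref{concave} with $s_1\to0$ gives $\|\varphi_s-x\|\ge4\cdot9/10>3$, with the same conclusion. Thus $\tau=0$ on $\mathcal K$.

Since $\|\varphi_s-x\|\le Ms$, \eqref{sigma} and \eqref{tvfixed} imply $\liminf\Pp(X_s\in\mathcal K)>0$ for each $s>0$. By Fatou's lemma, $\liminf\Pp(\tau(Y)=0)>0$ along the subsequence. As $\Pp(T=0)=0$, the distance $\delta(k,x)$ does not tend to $0$.
\end{proof}

We next specialize to $k=\beta k^0$ with a fixed multiplicity $k^0$. Let $b^0$ and $H^0$ belong to $k^0$, and let $\psi_s(y)$ be the trajectory for $k^0$ with start in $y$. Then
\begin{equation}\label{scale}
\varphi_s=\sqrt\beta\,\psi_s\big(x/\sqrt\beta\big),\qquad H_s=H^0\big(\psi_s\big(x/\sqrt\beta\big)\big).
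\end{equation}
By scaling and uniqueness, $\psi_s(0)=\sqrt s\,r$, where $r$ is the unique interior point with $b^0(r)=r/2$. For $A_{N-1}$ and $k^0=1$ we have $r=\sqrt2\,{\bf z}$, where ${\bf z}$ consists of the ordered zeros of the $N$-th Hermite polynomial. For the types B and D, $r$ is the vector of that name in \cite{V2}.

For $x=0$ we find $U(s,u)=(u/s)^{H^0(r)}$, and so $\Sigma_s=s\Sigma$ with $\Sigma:=(\Id+2H^0(r))^{-1}$. Let $p_r$ and $p_{r^\perp}$ be the orthogonal projections onto $\R r$ and $r^\perp$, and put
\[
\Phi_\beta:=\beta^{-1/2}p_r+p_{r^\perp},\qquad
\mu:=\int_0^\infty{\mathcal N}\big(\sqrt s\,r,\ s\,p_{r^\perp}\Sigma\,p_{r^\perp}\big)g(s)\dd s.
\]
For $g=g_{\sqrt2}$ these are the normalization and the limit of \cite{V2}, the latter in its representation as a mixture. As $r=2b^0(r)$ is a positive combination of positive roots, $\ip ry\ge0$ on $C_N$. Hence
\begin{equation}\label{origin}
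\Phi_\beta(y)=\sqrt{\tau(y)}\,r+\xi(y)\qquad\text{for } y\in C_N,\text{ if } x=0.
\end{equation}

\begin{Corollary}\label{rates}
Let $k=\beta k^0$ with $\beta\to\infty$, and let $g=g_t$ with fixed $t>0$.
\begin{enumerate}\itemsep=0pt
\item[$(1)$] If $x=\sqrt\beta\,y$ with fixed $y\in C_N$, then the distribution of $(T,P_TZ_T)$ does not depend on $\beta$, and $(\tau(Y),\xi(Y))$ converges to it in total variation with the rate $O(\beta^{-1/2})$.
\item[$(2)$] If $x=0$, then $\dtv(\Phi_\beta(Y),\mu)\le C\kappa^{-1/2}$.
\item[$(3)$] For the ensembles \eqref{cauchy} of type $A_{N-1}$ with $N\ge4$, the distance in $(2)$ is at least $c\kappa^{-1/2}$ for large $\beta$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Parts (1) and (2) follow from \eqref{cauchybound}, \eqref{scale} and \eqref{origin}. For (3) take $k^0=1$ and use the coordinates $y=\sqrt s(\sqrt\beta\,r+\eta)$ with $s>0$ and $\eta\perp r$, so that $\Phi_\beta(y)=\sqrt s(r+\eta)$. Lebesgue measure becomes a multiple of $s^{N/2-1}\dd s\dd\eta$, and $\|y\|^2=s(2\gamma_k+\|\eta\|^2)$. We expand the logarithm of \eqref{cauchy}, where the term linear in $\eta$ vanishes because $b^0(r)\perp\eta$. Locally uniformly, the density of $(s,\eta)$ is
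\[
c_\beta\,s^{-3/2}\exp\Big({-}\frac1{2s}-\frac12\eta^{\rm T}\Sigma^{-1}\eta+\frac{2Q(\eta)}{3\sqrt\beta}+O(1/\beta)\Big),\qquad
Q(\eta):=\sum_{i<j}\Big(\frac{\eta_i-\eta_j}{r_i-r_j}\Big)^3.
\]
By (2), the constants $c_\beta$ have a positive limit. Suppose that the odd function $Q$ does not vanish identically on $r^\perp$. Take a compact set of pairs $(s,\eta)$ with positive measure on which $Q>0$. This set and its image under $\eta\mapsto-\eta$ have the same mass in the limit, while their masses for finite $\beta$ differ by at least $c\beta^{-1/2}$. This gives (3).

It remains to check $Q$. The sums $\sum_{j\ne i}(z_i-z_j)^{-l}$ for $l=1,2,3$ are equal to $z_i$, $(2N-2-z_i^2)/3$ and $z_i/2$; see \cite{ABCOP}. Also $\|{\bf z}\|^2=n=N(N-1)/2$. For $\eta=\sqrt2(e_i-z_i{\bf z}/n)\in r^\perp$ we obtain
\[
Q(\eta)=\Big(\frac12-\frac4N\Big)z_i+\frac{n+2}{n^2}z_i^3.
\]
This cubic polynomial cannot vanish at all of the $N\ge4$ distinct points $z_i$.
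\end{proof}

The theorems in \cite{VW1} concern whole paths. In our coordinates there is a corresponding statement for every subordinator. We put $P_0Z_0:=0$.

\begin{Theorem}\label{functional}
Let $(T_t)_{t\ge0}$ be a fixed nondecreasing process with values in $[0,\infty[$, and $Y_t:=X_{T_t}$. Along any sequence of pairs $(k,x)$ with $\kappa\to\infty$ and $\lambda\to\infty$, and for each $t_0>0$,
\[
\sup_{t\le t_0}\big(|\tau(Y_t)-T_t|+\|\xi(Y_t)-P_{T_t}Z_{T_t}\|\big)\longrightarrow0\qquad\text{in probability}.
\]
For $k=\beta k^0$ and $x=\sqrt\beta\,y$ with $y\in C_N$, the process $(T_t,P_{T_t}Z_{T_t})_{t\ge0}$ does not depend on $\beta$.
\end{Theorem}

\begin{proof}
As $T_{t_0}$ is finite, it suffices to treat $T_t=t$ on a fixed interval $[0,S]$. Write $\tau_s:=\tau(X_s)$ and $\xi_s:=\xi(X_s)$. The variable $M:=\sup_{s\le S}\|\Delta_s\|$ is bounded in probability, and $\|v_S\|\to\infty$ by Lemma~\ref{flow}(3). By the definition of $\tau$, $\|\xi_s\|\le\|\Delta_s\|$ and $\|\varphi_{\tau_s}-\varphi_s\|\le2M$. Fix $\delta\in\,]0,S[$. With probability tending to $1$ we have $4M<c\delta\|v_S\|$, where $c$ is the constant in \eqref{reach}. We work on this event.

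For $s\in[\delta,S]$, \eqref{reach} gives $|\tau_s-s|\le2M/(c\|v_S\|)<\delta/2$. So $\tau_s$ is an interior minimizer, $\xi_s=P_{\tau_s}\xi_s$, and
\[
\xi_s-P_s\Delta_s=(P_{\tau_s}-P_s)\xi_s-P_s(\varphi_{\tau_s}-\varphi_s).
\]
By $\|\dot P_u\|\le C/u$ and \eqref{reach}, the norm of this vector is at most $CM^2/(\delta\|v_S\|)$. With \eqref{path} we obtain uniform convergence on $[\delta,S]$ in probability.

For $s<\delta$ we have $\tau_s<2\delta$, since otherwise Lemma~\ref{geometry} would give $2M\ge\|\varphi_{\tau_s}-\varphi_\delta\|\ge c\delta\|v_S\|$. Moreover, $\E\sup_{s\le\delta}(\|\Delta_s\|+\|Z_s\|)\le C\sqrt\delta$ by \eqref{moment}. Now let $\delta\to0$. The last assertion follows from \eqref{scale}.
\end{proof}

\section{Limit theorems for the linear normalization}\label{s4}

In this section $k=\beta k^0$. We determine the starting points $x_\beta$ for which $\Phi_\beta(Y)$ still tends to $\mu$. The condition involves polynomial first integrals of the flow $\psi$. We construct them by the standard slice formula for locally nilpotent derivations \cite{Fr}. Put $I_1(y):=\|y\|^2/(2\gamma_{k^0})$.

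\begin{Lemma}\label{integrals}
There are homogeneous polynomials $I_2,\dots,I_N$, of degrees $d_2,\dots,d_N$, which together with $I_1$ generate the algebra of $W$-invariant polynomials, such that $\Psi:=(I_1,\dots,I_N)$ satisfies
\begin{equation}\label{straight}
\Psi(\psi_s(y))=\Psi(y)+se_1,\qquad y\in C_N,\quad s\ge0.
\end{equation}
The common zeros of $I_2,\dots,I_N$ in $C_N$ form the ray $[0,\infty[\,r$. Moreover, there is a basis $\eta_2,\dots,\eta_N$ of $r^\perp$ such that for $y\to0$, locally uniformly in $s>0$,
\begin{equation}\label{expansion}
\psi_s(y)=\sqrt{s+I_1(y)}\;r+\sum_{j=2}^NI_j(y)\big(s^{(1-d_j)/2}\eta_j+o(1)\big).
\end{equation}
\end{Lemma}

\begin{proof}
By Chevalley's theorem, the invariants are generated by $N$ algebraically independent homogeneous polynomials $p_1,\dots,p_N$. Any such system separates the points of $C_N$, and its Jacobian determinant is a nonzero multiple of $\Pi$; see \cite[Chapter~3]{Hu}. Linear invariants vanish on the span of $R$, so $I_1$ is not a polynomial in them. We may therefore take $p_1=I_1$.

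The derivation $D=\ip{b^0}\nabla$ satisfies $DI_1=1$. Hence the finite sums
\[
I_j:=\sum_{l\ge0}\frac{(-I_1)^l}{l!}D^lp_j,\qquad j=2,\dots,N,
\]
are homogeneous with $DI_j=0$, which gives \eqref{straight}. Each $I_j-p_j$ is the product of $I_1$ and an invariant of lower degree. By induction on the degree, $I_1,\dots,I_N$ generate all invariants. Since $\Psi(\sqrt s\,r)=se_1$ and $\Psi$ is injective on $C_N$, the statement on the zeros follows.

Let $\eta_j$ be the $j$-th column of $\Psi'(r)^{-1}$. The first row of $\Psi'(r)$ is a multiple of $r^{\rm T}$, so $\eta_2,\dots,\eta_N$ form a basis of $r^\perp$. With $s':=s+I_1(y)$, homogeneity and \eqref{straight} give
\[
\psi_s(y)=\sqrt{s'}\;\Psi^{-1}\Big(e_1+\sum_{j\ge2}(s')^{-d_j/2}I_j(y)e_j\Big).
\]
Taylor's formula for $\Psi^{-1}$ at $e_1$ yields \eqref{expansion}.
\end{proof}

If $x/\sqrt\beta\to0$, then \eqref{scale} and \eqref{expansion} show that $H_s\to H^0(r)/s$ locally uniformly in $s>0$. As $\|U\|\le1$, dominated convergence gives
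\begin{equation}\label{covlimit}
\Sigma_s\longrightarrow s\Sigma\qquad\text{for all } s>0.
\end{equation}

\begin{Theorem}\label{linear}
Let $T$ have any density, and let $x_\beta\in C_N$ be arbitrary starting points. For $k=\beta k^0$ and $\beta\to\infty$, the following statements are equivalent:
\begin{enumerate}\itemsep=0pt
\item[$(1)$] $\Phi_\beta(Y)$ converges to $\mu$ in distribution;
\item[$(2)$] $\Phi_\beta(Y)$ converges to $\mu$ in total variation;
\item[$(3)$] $\|x_\beta\|=o(\sqrt\beta)$, and $I_j(x_\beta)=o\big(\beta^{(d_j-1)/2}\big)$ for $j=2,\dots,N$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $y_\beta:=x_\beta/\sqrt\beta$ and $h_\beta:=I_1(y_\beta)$. Condition (3) says that $h_\beta\to0$ and $\sqrt\beta\,I_j(y_\beta)\to0$ for $j\ge2$.

Assume (3), and let $X^0$ be the Bessel process with start in $0$. By \eqref{expansion}, $\varphi_s-\sqrt{\beta(s+h_\beta)}\,r\to0$ for each $s>0$. We apply \eqref{tvfixed} to $X$ and $X^0$ and use \eqref{covlimit}. This gives $\dtv(X_s,X^0_{s+h_\beta})\to0$, and by dominated convergence $\dtv(Y,X^0_{T+h_\beta})\to0$. Since $T$ has a density, $\dtv(T+h_\beta,T)\to0$. Hence $\dtv(Y,X^0_T)\to0$. Now (2) follows from Theorem~\ref{main}(2) for $x=0$ and \eqref{origin}. Clearly (2) implies (1).

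Assume (1), and let $\tilde Y:=\Phi_\beta(Y)$. We compare the two decompositions
\begin{equation}\label{two}
Y/\sqrt\beta=p_r\tilde Y+\beta^{-1/2}p_{r^\perp}\tilde Y=\psi_T(y_\beta)+\beta^{-1/2}\Delta_T.
\end{equation}
The variables $\tilde Y$ and $\Delta_T$ are tight, so $\psi_T(y_\beta)\to\sqrt T\,r$ in distribution. Applying $I_1$, we get $T+h_\beta\to T$ in distribution, that is, $h_\beta\to0$. By \eqref{tvfixed} and \eqref{covlimit}, the pair $(\psi_T(y_\beta),\Delta_T)$ then tends in distribution to $\sqrt T\,(r,\Sigma^{1/2}G)$.

Let $j\ge2$. The polynomial $I_j$ vanishes on $\R r$, so its gradient is orthogonal to $r$ there. Taylor's formula in the first decomposition in \eqref{two} gives
\[
\sqrt\beta\,I_j\big(Y/\sqrt\beta\big)\longrightarrow\big\langle\nabla I_j\big(\sqrt T\,r\big),\sqrt T\,\Sigma^{1/2}G\big\rangle\qquad\text{in distribution}.
\]
By the second decomposition and \eqref{straight}, $\sqrt\beta\,I_j(Y/\sqrt\beta)-\sqrt\beta\,I_j(y_\beta)$ has the same limit. The deterministic shifts $\sqrt\beta\,I_j(y_\beta)$ must therefore tend to $0$.
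\end{proof}

\begin{Remark}\label{examples}\quad
\begin{enumerate}\itemsep=0pt
\item[(1)] For $A_{N-1}$ with $N\ge3$, the degrees $d_j$ are $1,3,4,\dots,N$. The first two integrals may be taken as $\bar y:=\frac1N\sum y_i$ and $\sum(y_i-\bar y)^3$. Up to constants these are finite free cumulants \cite{AP}, in accordance with the description of the flow in \cite{NTW}. Thus $\Phi_\beta(Y)\to\mu$ whenever $\bar x_\beta\to0$ and $\|x_\beta\|=o(\beta^{1/3})$. This convergence fails for $x_\beta=\beta^{1/3}y$ if $\bar y=0$ and $\sum y_i^3\ne0$.
\item[(2)] For $B_N$ with $N\ge2$ and $k=(\nu\beta,\beta)$ as in \cite{V2}, the degrees $d_j$ are $4,6,\dots,2N$. From $D\sum y_i^4=4(2N+\nu-2)\|y\|^2$ we find the quartic integral
\[
\sum_{i=1}^Ny_i^4-\frac{2N+\nu-2}{N(N+\nu-1)}\|y\|^4.
\]
Thus $\Phi_\beta(Y)\to\mu$ whenever $\|x_\beta\|=o(\beta^{3/8})$. This convergence fails for $x_\beta=\beta^{3/8}y$ if the quartic integral does not vanish at $y$.
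\item[(3)] The integrals also make the limit in Corollary~\ref{rates}(1) algebraic. Put $M_s:=\Psi'(\psi_s(y))$. Differentiation of \eqref{straight} gives $U(s,u)=M_s^{-1}M_u$, and so
\[
\Sigma_s=M_s^{-1}\Big(\int_0^sM_uM_u^{\rm T}\dd u\Big)\big(M_s^{-1}\big)^{\rm T}.
\]
The integrand is a polynomial in $u$ by Lemma~\ref{flow}(1), as the $\ip{\nabla I_i}{\nabla I_j}$ are invariant.
\end{enumerate}
\end{Remark}

\section{Freezing limits for general affine normalizations}\label{s5}

We finally ask whether other affine maps can replace the coordinates $(\tau,\xi)$. The density of $T$ is arbitrary in this section. We begin with a compactness property of the trajectories. Its proof follows the use of valency for algebraic functions in \cite{BN,RY}.

\begin{Lemma}\label{compact}
Consider a sequence of functions $f(s)=a+\ip o{\varphi_s}$, where $a\in\R$, $o\in\R^N$, $k$ and $x$ all may vary. If the sequence is bounded in $L^2([1,2])$, then a subsequence converges locally uniformly on the sector $\Omega$ of Lemma~{\rm\ref{flow}}.
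\end{Lemma}

\begin{proof}
By Lemma~\ref{flow}(1), $F(s,z):=\prod_{w\in W}(z-a-\ip o{w\varphi_s})$ is a polynomial in $(s,z)$ of degree at most $p:=|W|/2$ in $s$. It is monic in $z$, so $F(\cdot,z)$ vanishes identically for at most finitely many $z$. As $F(\zeta,f(\zeta))=0$ on $\Omega$, every other value is taken by $f$ at no more than $p$ points. By the local mapping theorem, $f$ is either constant or $p$-valent, that is, it takes each value at most $p$ times with multiplicity.

Map the unit disc conformally onto $\Omega$, and regard $f$ as a function $\sum a_j\zeta^j$ on the disc. Cartwright's theorem \cite[Chapter~2]{Ha} states that a $p$-valent holomorphic function on the disc satisfies
\[
|f(\zeta)|\le C_p\,M(f)(1-|\zeta|)^{-2p},\qquad M(f):=\max_{0\le j\le p}|a_j|,
\]
where $C_p\ge1$ depends only on $p$. Constant functions satisfy this too. Suppose that $M(f)\to\infty$ along a subsequence. By Montel's theorem, a further subsequence of $f/M(f)$ converges to a holomorphic function $f^*$ with $M(f^*)=1$. By the $L^2$-bound, $f^*$ vanishes on the arc corresponding to $[1,2]$, which is impossible. So $M(f)$ is bounded, and Montel's theorem proves the lemma.
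\end{proof}

A probability measure on $\R^N$ is called \emph{full} if it is not carried by an affine hyperplane. Its \emph{dimension} is the infimum of the Hausdorff dimensions of the Borel sets which carry it. We measure the extent of the trajectory by the matrix
\[
\Lambda:=\int_1^2(\varphi_s-\bar\varphi)(\varphi_s-\bar\varphi)^{\rm T}\dd s,\qquad\bar\varphi:=\int_1^2\varphi_s\dd s,
\]
with eigenvalues $\Lambda_1\ge\dots\ge\Lambda_N$. Every sequence of pairs $(k,x)$ with $\kappa\to\infty$ has a subsequence to which the following theorem applies.

\begin{Theorem}\label{affine}
Consider a sequence of pairs $(k,x)$ with $\kappa\to\infty$. Let $m\in\{0,\dots,N\}$, and suppose that $\Lambda_i\to\infty$ for $i\le m$ while $\Lambda_i$ stays bounded for $i>m$.
\begin{enumerate}\itemsep=0pt
\item[$(1)$] Along a subsequence, suitable affine images of $Y$ converge in distribution to a full measure.
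\item[$(2)$] Let $\pi$ be any full limit of affine images of $Y$ along a subsequence. If $m\le1$, then $\pi$ is absolutely continuous. If $m\ge2$, then $\pi$ is singular and has dimension $N-m+1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $o_1,\dots,o_N$ be orthonormal eigenvectors of $\Lambda$ for $\Lambda_1,\dots,\Lambda_N$. Define affine maps by
\[
\mathcal A(y)_i:=\Lambda_i^{-1/2}\ip{o_i}{y-\bar\varphi}\quad(i\le m),\qquad\mathcal A(y)_i:=\ip{o_i}{y-\bar\varphi}\quad(i>m).
\]
The components of $s\mapsto\mathcal A(\varphi_s)$ are bounded in $L^2([1,2])$. By Lemma~\ref{compact}, along a subsequence they converge locally uniformly on $]0,\infty[$ to real analytic functions $f_1,\dots,f_N$. The functions $1,f_1,\dots,f_m$ are orthonormal in $L^2([1,2])$.

By \eqref{sigma}, $\|\dot\Sigma_s\|\le1+2L$. By the Arzel\`a--Ascoli theorem we may thus also assume that $(o_i^{\rm T}\Sigma_so_j)_{i,j>m}$ converges for all $s>0$ to a matrix $\Gamma_s$, which is positive definite by \eqref{sigma}. Now \eqref{tvfixed} and dominated convergence show that $\mathcal A(Y)$ tends in distribution to
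\[
\pi_0:=\int_0^\infty{\mathcal N}\big((f_1(s),\dots,f_N(s)),\operatorname{diag}(0,\Gamma_s)\big)g(s)\dd s.
\]
An affine function which vanishes $\pi_0$-almost everywhere cannot involve the last $N-m$ coordinates. It therefore gives a linear relation between $1,f_1,\dots,f_m$ on a set of positive Lebesgue measure. By analyticity the relation holds on $[1,2]$, so it is trivial. Hence $\pi_0$ is full, which proves (1).

For $m=0$ the measure $\pi_0$ is absolutely continuous. For $m\ge1$ the function $f_1$ is analytic and nonconstant, so $f_1(T)$ has a density. By Fubini's theorem, the projection of $\pi_0$ to the coordinates $1,m+1,\dots,N$ is absolutely continuous on $\R^{N-m+1}$. This settles $m=1$ and shows that $\pi_0$ has dimension at least $N-m+1$. On the other hand, $\pi_0$ is carried by the product of a smooth curve in $\R^m$ with $\R^{N-m}$. So (2) holds for $\pi_0$.

Given $\pi$, we carry out this construction within the subsequence which defines $\pi$. The convergence of types theorem \cite{Bi} states that two full limits of affine images of one sequence differ by an invertible affine map. Thus (2) holds for $\pi$.
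\end{proof}

We apply this to $k=\beta k^0$ and $x=\beta^ay$. A component of $y$ orthogonal to $R$ only translates the process, so we take $y$ in the span of $R$. For $y\in C_N$ outside the ray $[0,\infty[\,r$, Lemma~\ref{integrals} allows us to define
\[
d:=\min\{d_j\colon j\ge2,\ I_j(y)\ne0\},
\]
and $d\ge2$ because linear invariants vanish at $y$. If $y$ is an interior point, let $q\ge2$ be the order of the first derivative of $s\mapsto\psi_s(y)$ at $0$ which is not a multiple of $b^0(y)$. The next proof shows that $q$ is finite.

\begin{Theorem}\label{window}
Let $y$ be an interior point of $C_N$ which lies in the span of $R$ and not on $\R r$. Let $a\in\R$, $k=\beta k^0$ and $x=\beta^ay$. Suitable affine images of $Y$ converge in distribution for $\beta\to\infty$ to an absolutely continuous measure if and only if
\[
a\le\frac{d-1}{2d}\qquad\text{or}\qquad a\ge\frac q{2q-1}.
\]
For all other $a$, every limit of affine images of $Y$ along a sequence $\beta\to\infty$ is singular. For $a=1/2$ this last statement also holds if $y$ is a boundary point in the span of $R$ with $y\ne0$.
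\end{Theorem}

\begin{proof}
For $a\ne1/2$ we claim that, locally uniformly in $s>0$,
\begin{equation}\label{twoterms}
\varphi_s=x'+\beta^{a_1}\big(f_1(s)+o(1)\big)\omega+\beta^{a_2}\big(f_2(s)\eta+o(1)\big),
\end{equation}
and that $\Sigma_s\to s\Sigma_*$ for each $s$. Here $a_1>a_2$, the vectors $\omega,\eta$ are fixed, nonzero and orthogonal, and the last error term lies in $\omega^\perp$. The data are as follows:
\[
\begin{array}{c|ccccccc}
&x'&\omega&a_1&f_1(s)&a_2&f_2(s)&\Sigma_*\\\hline
a<1/2&0&r&1/2&s^{1/2}&ad-(d-1)/2&s^{(1-d)/2}&\Sigma\\
a>1/2&x&b^0(y)&1-a&s&q-(2q-1)a&s^q&\Id
\end{array}
\]
In both rows the functions $1,f_1,f_2$ are linearly independent. So \eqref{twoterms} implies that the covariance matrix of $\big(\beta^{-a_1}\ip\omega{\varphi_s},\beta^{-a_2}\ip\eta{\varphi_s}\big)$, for $s$ uniformly distributed on $[1,2]$, has a positive definite limit. The min-max principle on the plane spanned by $\omega$ and $\eta$ then gives
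\begin{equation}\label{second}
\liminf_{\beta\to\infty}\beta^{-2a_2}\Lambda_2>0.
\end{equation}

The first row follows from \eqref{scale}, \eqref{expansion} and \eqref{covlimit}, with $\eta=\sum_{j\ge2,\ d_j=d}I_j(y)\eta_j$. It is valid for boundary points $y$ too. For $a=0$ we have $\varphi_s=\psi_{\beta s}(y)$, so by \eqref{second} the curve $s\mapsto\psi_s(y)$ does not lie in a straight line. By analyticity, none of its arcs does. For interior $y$ the curve is analytic at $s=0$ as well, and thus $q<\infty$. The second row now follows from Taylor's formula for $\varphi_s=\beta^a\psi_{\beta^{1-2a}s}(y)$ and from $H_s=O(\beta^{1-2a})$.

If $a=1/2$, then $\Lambda$ is $\beta$ times a fixed matrix, which has rank at least $2$ by what we have just seen. Hence $\Lambda_2\to\infty$. If $a\ne1/2$ lies strictly between the two bounds of the theorem, then $a_2>0$, and $\Lambda_2\to\infty$ by \eqref{second}. In both cases every sequence $\beta\to\infty$ has a subsequence with $m\ge2$ in Theorem~\ref{affine}. So all full limits are singular, and limits which are not full are singular by definition.

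For the remaining $a$ we have $a_2\le0$. We subtract $x'$ from $Y$ and divide the component in the direction $\omega$ by $\max(1,\beta^{a_1})$. By \eqref{tvfixed} and \eqref{twoterms}, the result converges in distribution to
\begin{align*}
&f_1(T)\omega+{\bf1}_{\{a_2=0\}}f_2(T)\eta+\sqrt T\,p_{\omega^\perp}\Sigma_*^{1/2}G&&\text{if } a<1,\\
&{\bf1}_{\{a=1\}}T\omega+\sqrt T\,G&&\text{if } a\ge1.
\end{align*}
Both distributions are absolutely continuous, the first because $f_1(T)$ has a density.
\end{proof}

\begin{Corollary}
Let $k=\beta k^0$ and $x=\beta^ay$, where $y$ is an interior point of $C_N$ in the span of $R$ and outside a certain proper algebraic subset of this span. An affine normalization of $Y$ with an absolutely continuous limit exists
\begin{enumerate}\itemsep=0pt
\item[$(1)$] for $A_{N-1}$, $N\ge3$, if and only if $a\le1/3$ or $a\ge2/3$;
\item[$(2)$] for $B_N$, $N\ge2$, if and only if $a\le3/8$ or $a\ge2/3$.
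\end{enumerate}
\end{Corollary}

\begin{proof}
By Remark~\ref{examples}, we have $d=3$ and $d=4$ respectively outside the zero set of a nonzero polynomial. Moreover, $q>2$ means that $H^0(y)b^0(y)$ is parallel to $b^0(y)$. After clearing denominators this is an algebraic condition. It does not hold identically on the span of $R$, since otherwise all trajectories there would be straight, contrary to the preceding proof. Thus $q=2$ outside a proper algebraic subset, and Theorem~\ref{window} applies.
\end{proof}

\end{document}
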